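# Effect propagation in continuous time: when does the recursive Shapley value have a limit?

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive Shapley value (RSV) of Singal and Michailidis turns a causal effect into a conserved flow on a directed acyclic graph. When the graph comes from sampling a differential equation, it depends on a time step chosen by the analyst. We ask whether the flow has a limit as this step shrinks, and we answer the question for every pattern of interactions among the variables. RSV converges for all infinitely differentiable systems if and only if no variable is a mediator. It converges for all real-analytic systems if and only if every feedback loop consists of two variables that drive no others. The transition between these criteria occurs exactly at Gevrey order 2. In the convergent cases, the error is of the order of the time step, and the limit is given by an explicit partial differential equation. In all other cases the flow can be unbounded, although the counterfactual outcomes stay bounded. In a five-variable example, RSV converges under a probit link and grows exponentially under a logit link.

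**Keywords:** Structural causal model, effect decomposition, Shapley value, continuous time, feedback

## 1. Introduction

Many causal mechanisms act continuously in time. To describe one by a directed acyclic graph (DAG), an analyst picks a time grid and creates one node for each variable at each time. RSV (Singal and Michailidis, 2024) then reports how much of an effect passes through each variable at each moment. The grid is not part of the mechanism, so one expects this report to settle down as the grid is refined. Does it?

A small example shows that the answer is delicate.

**Example 1 (Chain)** *A force $x_1$ drives a velocity $x_2$, which drives a position $x_3$:*
$$\dot x_1=0,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2,\qquad Y=x_2(1)\,\varphi(x_3(1)).$$
*The body starts at rest at the origin, and the force changes from 0 (background) to 1 (foreground). With $N$ time steps, the total effect tends to $\varphi(1/2)$. Every counterfactual outcome that RSV uses is at most $\sup|\varphi|$ in absolute value.*

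If $\varphi$ is real-analytic, the flows in Example 1 converge at rate $1/N$. Yet for some bounded, infinitely differentiable $\varphi$, the flow on the edge from the final velocity to $Y$ is unbounded in $N$. We make three contributions that explain this behavior.

First, we express RSV on the sampled graph as a backward recursion and derive its continuous-time equation (Proposition 3).

Second, we determine exactly which interaction graphs and smoothness classes guarantee convergence (Theorem 4). A mediator calls for more than infinite differentiability. A feedback loop of length at least three, or a loop with an exit, defeats even linear dynamics with an analytic outcome.

Third, we solve a feedback example explicitly (Theorem 8). A probit outcome always gives a limit, whereas a logit outcome gives one exactly when its slope is below $2\pi$.

**Outline** We state the problem in §2 and review related work in §3. The limit equation appears in §4, the characterization in §5, and the example in §6. We conclude in §7. The appendices contain the proofs.

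## 2. Problem formulation

We define the sampled model (§2.1) and then the question of refinement (§2.2).

### 2.1 Sampled dynamical systems

An *interaction graph* $\mathsf H$ is a directed graph on $\{1,\dots,d\}$ without self-loops. A *system* on $\mathsf H$ consists of a globally Lipschitz vector field $F$, an outcome function $g$, and background and foreground initial states $x^{(1)},x^{(2)}\in\mathbb R^d$. Each $F_j$ depends only on $x_j$ and on the $x_i$ with $i\to j$. The time horizon is normalized to 1.

For $N\ge1$ and $h=1/N$, the sampled structural causal model has sources $X^0_1,\dots,X^0_d$ and equations
$$X_j^{k+1}=X_j^k+hF_j(X^k),\qquad Y=g(X^N).$$
Its DAG has *self edges* $(i,k)\to(i,k+1)$, *cross edges* $(i,k)\to(j,k+1)$ for $i\to j$, and *final edges* $(j,N)\to Y$. A super-source sends a *source edge* to each $(j,0)$.

An active edge transmits the current value of its tail, and an inactive edge transmits the background value. A source takes its foreground value if its source edge is active, and its background value otherwise.

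We use RSV in the form given by Theorem 8 of Singal and Michailidis (2024). Fix a path from the super-source. At the tail of each of its edges, choose a coalition of outgoing edges to keep active. Edges leaving other nodes stay active. Take the Shapley value of the outcome in each of these coalitions in turn, always for the edge that the path uses. The RSV of an edge is the sum of these iterated values over all paths ending with it.

We write $\pi_j^N(k)$ for the total flow out of $(j,k)$, and $\pi_{ij}^N(k)$ for the flow on the cross edge $(i,k)\to(j,k+1)$. Unused edges are null players, so a system on a subgraph of $\mathsf H$ has the same flows when viewed on $\mathsf H$.

### 2.2 The refinement problem

**Definition 1 (Convergence and explosion)** *RSV* converges *for a system if, as $N\to\infty$, all node flows $\pi^N_j(\lfloor Nt\rfloor)$ converge uniformly on $[0,1]$ and all rates $N\pi^N_{ij}(\lfloor Nt\rfloor)$ converge uniformly on $[0,1)$. It* explodes *if $\max_j|\pi_j^N(N)|$ is unbounded in $N$.*

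Since $F$ is Lipschitz, all counterfactual states lie in a ball independent of $N$. An explosion therefore comes from the attribution rule alone.

For $1\le s<\infty$, a smooth function $U$ belongs to the *Gevrey class* $\mathcal G^s$ if every compact set admits a constant $C$ with
$$|\partial^\alpha U|\le C^{|\alpha|+1}(|\alpha|!)^s\quad\text{for all }\alpha .$$
We set $\mathcal G^\infty=C^\infty$. These classes increase with $s$, and $\mathcal G^1$ consists of the real-analytic functions. A *$\mathcal G^s$ system* has $F,g\in\mathcal G^s$.

A family is *bounded* in $\mathcal G^s$ if the constants $C$ can be chosen uniformly over it. For $s=\infty$, we require uniform bounds on each derivative over each compact set. Boundedness is preserved by sums, products, derivatives, compositions and averages (Rodino, 1993). For functions, $O(h^p)$ denotes $h^p$ times a member of a bounded family.

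**Definition 2 (Mediators and closed pairs)** *A* mediator *of $\mathsf H$ is a variable with both a parent and a child. A* closed pair *is a cycle $i\rightleftarrows j$ in which neither variable has another child.*

A closed pair may have other parents, and the outcome may depend on every variable.

## 3. Existing results and their limitations

**Flow-based attribution** Singal et al. (2021) and Singal and Michailidis (2024) axiomatize RSV on a fixed DAG. Their implementation invariance property compares different DAGs, but it concerns only the sources. Shapley Flow (Wang et al., 2021), DAG-SHAP (Sun et al., 2026) and PE-SHAP (Buleshnyi et al., 2026) also take the DAG as given. We know of no earlier study of RSV under refinement of time.

**Continuous-time mediation** Conclusions drawn from a sampled process can depend on the sampling interval (Aalen et al., 2016; Kuiper and Ryan, 2018). For linear systems, matrix exponentials provide continuous-time direct and indirect effects (Deboeck and Preacher, 2016; Ryan and Hamaker, 2022). For nonlinear systems, Hansen and Sokol (2014) show that the result of a fixed intervention on the Euler scheme converges. This does not settle our question, because RSV is a signed sum over a number of interventions that grows exponentially in $N$.

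**Limits of Shapley values** The asymptotic value refines the player set of one game (Kannai, 1966; Aumann and Shapley, 1974), and Stiller et al. (2026) use it to compare attributions across grids. In our problem every game keeps its size, while the number of nested games grows.

## 4. RSV in continuous time

We first give an exact recursion (§4.1) and then the intuition behind its instabilities (§4.2).

### 4.1 The backward recursion and its limit

Let $b^k$ be the background trajectory of the sampled model, and let $b(t)$ solve $\dot b=F(b)$ with $b(0)=x^{(1)}$. We measure the state at step $k$ by its deviation $z$ from $b^k$. One step is then
$$\Phi^k(z)=z+hf^k(z),\qquad f^k(z)=F(b^k+z)-F(b^k).$$
The outcome reached from step $k$ is $G^k$, where $G^N(z)=g(b^N+z)$ and $G^k=G^{k+1}\circ\Phi^k$. We omit $k$ when it is clear.

Let $R_i$ reset $z_i$ to zero. For a function $U$, put $R_iU=U\circ R_i$ and $\Delta_iU=U-R_iU$. The players at $(i,k)$ are $i$ and its children. A coalition $E$ of them produces the map $\Phi^{i,E}$, whose $m$th coordinate is $\Phi_m$ for $m\in E$ and $R_i\Phi_m$ otherwise. Define
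$$(S^k_{ij}U)(z)=\text{the Shapley value of $j$ in the game }E\mapsto U(\Phi^{i,E}(z)),$$
with $S^k_{ij}=0$ if $j$ is not a player. The matrix $S^k=(S^k_{ij})$ acts on vectors $V=(V_1,\dots,V_d)$ of functions. We call $V$ *admissible* if $R_iV_i=0$ for all $i$.

Finally, let $z_E$ agree with $x^{(2)}-x^{(1)}$ on $E$ and vanish elsewhere. Let $\Gamma V$ be the sum over $i$ of the Shapley value of $i$ in the game $E\mapsto V_i(z_E)$. We write $e_j$ for the $j$th unit vector.

**Proposition 3** *Consider a $\mathcal G^s$ system.*

*(a) We have $R_iS_{ij}=0$, $\;S_{ij}R_j=0$ and $\sum_jS_{ij}U=\Delta_i(U\circ\Phi)$.*

*(b) The flows are*
$$\pi_j^N(k)=\Gamma S^0\cdots S^{k-1}(e_j\Delta_jG^k),\qquad \pi_{ij}^N(k)=\Gamma S^0\cdots S^{k-1}(e_iS^k_{ij}G^{k+1}).$$

*(c) At time $t$, put $f(z)=F(b(t)+z)-F(b(t))$ and*
$$D_{ij}U=\tfrac12(\Delta_if_j)\,(1+R_i)\partial_jU,\qquad (L_tV)_i=\Delta_i(f\cdot\nabla V_i)+\sum_{j:\,i\to j}D_{ij}(V_j-V_i).$$
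*Let $U$ and $V$ range over bounded families, with $V$ admissible. Then, at $t=kh$,*
$$S_{ij}^kU=hD_{ij}U+O(h^2)\ \ \text{for }i\to j,\qquad S^kV=V+hL_tV+O(h^2).$$

The proof is in Appendix A. The candidate limit is thus governed by the backward equation
$$-\partial_tV=L_tV.\tag{1}$$

### 4.2 Intuition

The first term of $L_t$ transports credit along the dynamics, and the second passes credit from a variable to its children. Each term can amplify a wave $e^{\mathbf i\xi\cdot z}$, where $\mathbf i=\sqrt{-1}$.

The operator $\Delta_i$ keeps $V_i$ equal to zero on $\{z_i=0\}$. If $i$ has a parent, the dynamics can cross this hyperplane, and a correction is needed at every instant. If $i$ also has a child, these corrections oscillate and can reinforce one another. The resulting growth is of order $e^{c\sqrt{|\xi|}}$.

Apart from resets, the second term multiplies the wave by $\mathbf i/2$ times a real matrix with zero row sums. Feedback can give this matrix nonreal eigenvalues, and the growth is then of order $e^{c|\xi|}$. This is the classical ill-posedness of non-hyperbolic systems (Lax, 1957). A closed pair escapes it because a real $2\times2$ matrix with zero row sums has real eigenvalues.

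## 5. Characterization of convergence

**Theorem 4** *Let $1\le s\le\infty$. RSV converges for every $\mathcal G^s$ system on $\mathsf H$ if and only if at least one of the following holds:*

*(a) $\mathsf H$ has no mediator;*

*(b) $s<2$ and every directed cycle of $\mathsf H$ is a closed pair.*

*If neither holds, RSV explodes for some $\mathcal G^s$ system on $\mathsf H$.*

| Interaction graph | $1\le s<2$ (includes analytic) | $2\le s\le\infty$ (includes smooth) |
|---|---|---|
| No mediator | converges | converges |
| A mediator, and no cycles other than closed pairs | converges | can explode |
| Any other cycle | can explode | can explode |

The theorem follows from the next three propositions, which are proved in Appendices B, C and D.

**Proposition 5** *Under (a) or (b), RSV converges with error $O(1/N)$. The limits are obtained as follows. Let $\bar V$ solve (1) with $\bar V_i(1)=\Delta_i[g(b(1)+\cdot\,)]$. The flow through $j$ at time $T$ tends to $\Gamma V(0)$, where $V$ solves (1) with $V(T)=e_j\bar V_j(T)$. The rate on $i\to j$ is obtained in the same way from $V(T)=e_iD_{ij}\bar V_j(T)$.*

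**Proposition 6** *If $\mathsf H$ has a mediator, RSV explodes for some $\mathcal G^2$ system on $\mathsf H$. In Example 1, it explodes for some bounded $\varphi\in\mathcal G^2$.*

**Proposition 7** *Suppose $\mathsf H$ has a directed cycle that is not a closed pair. Then there is a system on $\mathsf H$, with $F$ linear and $g$ bounded and real-analytic, such that $\max_j|\pi^N_j(N)|\ge e^{cN}$ for some $c>0$ and infinitely many $N$. The coefficients of $F$ can be taken arbitrarily small.*

Gevrey order 2 is also critical for the Prandtl boundary-layer equation (Gérard-Varet and Dormy, 2010; Dietert and Gérard-Varet, 2019). There too, a derivative lost in one direction is accompanied by an integral in another. This analogy guides our convergence proof, although we use no result from those papers.

## 6. Application: logit versus probit

Take five variables with the loop $1\to2\to3\to4\to1$ and the input $5\to1$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,2]$ and to 1 on $[3,\infty)$. Set
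$$F_j(x)=\sum_{i:\,i\to j}\chi(x_i),\qquad g(x)=\ell\Big(\beta\Big(\sum_jx_j-19.5\Big)\Big)\prod_j\chi(x_j),$$
where $\ell$ is a distribution function and $\beta>0$. The background is $0$ and the foreground is $(3,3,3,3,3)$. A variable that is switched on makes its child grow at unit speed. Every mechanism is monotone, and the outcome lies in $[0,1]$.

**Theorem 8** *If $\ell$ is the standard normal distribution function, RSV converges for every $\beta$. If $\ell(u)=1/(1+e^{-u})$, RSV converges for $\beta<2\pi$ and explodes for $\beta\ge2\pi$. For $\beta>2\pi$, the difference $\pi_1^N(N)-\pi_3^N(N)$ grows exponentially along even $N$.*

The proof is in Appendix E. With a logit link, $\beta=20$ and $N=100$, this difference exceeds $10^5$, while the total effect is below 1. Euler's method makes no error here, since the velocities are constant during each step.

**Remark 9 (The origin of $2\pi$)** *The difference above is one fifth of the imaginary part of the $N$th Bernstein polynomial of $u\mapsto\ell(\beta(u-\frac12))$, evaluated at $(1+\mathbf i)/2$. Lorentz (1953, Chapter 4) treats such complex evaluations. The logit link has a pole at $u=\frac12+\mathbf i\pi/\beta$, which reaches the evaluation point when $\beta=2\pi$.*

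## 7. Concluding remarks

RSV extends to continuous time for all analytic systems without feedback, and equation (1) gives the extension. With feedback, a finer description of the same mechanism can produce arbitrarily large attributions. A flow reported for longitudinal data should therefore be checked on several time grids.

Theorem 4 concerns guarantees over a class of systems. Individual systems outside its conditions may converge, as the probit example shows. We have treated deterministic dynamics, and it remains open how averaging over Brownian noise changes the thresholds.

## Appendix A. Proof of Proposition 3

(a) If $z_i=0$, the game at $i$ is constant. If $U$ does not depend on $z_j$, then $j$ is a null player. The third identity is efficiency of the Shapley value.

(b) A path from the super-source visits nodes $(i_0,0),\dots,(i_k,k)$, one in each time slice. With coalition $E$ at the super-source and coalitions $E_0,\dots,E_k$ at these nodes, the outcome is
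$$G^{k+1}\big(\Phi^{i_k,E_k}\circ\dots\circ\Phi^{i_0,E_0}(z_E)\big).$$
Taking the Shapley values and summing over paths gives the edge formula, for self edges as well as cross edges. Summing over outgoing edges and using (a) gives the node formula for $k<N$. For $k=N$, the last game has one player, whose value is $\Delta_jG^N$.

(c) The usual Euler estimate $b^k=b(kh)+O(h)$ gives $f^k=f+O(h)$. Adding a child $j$ to $E$ changes only the $j$th coordinate of $\Phi^{i,E}$, by $h\Delta_if^k_j$. Moreover, $\Phi^{i,E}(z)$ is $z+O(h)$ if $i\in E$, and $R_iz+O(h)$ otherwise. Each case has Shapley weight $1/2$. Taylor's formula with integral remainder now gives the first expansion. For the second, (a) and $R_iV_i=0$ give
$$S_{ii}V_i=V_i+h\Delta_i(f\cdot\nabla V_i)-\sum_{j:\,i\to j}S_{ij}V_i+O(h^2).\qquad\square$$

## Appendix B. Proof of Proposition 5

In case (a) we work in $\mathcal G^\infty$. Call the recursion *stable* if the products $S^k\cdots S^{l-1}$, over all $0\le k\le l\le N$ and all $N$, send each bounded family of admissible vectors into one bounded family.

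**Step 1: stability implies convergence.** This is the argument of Lax and Richtmyer (1956). Fix $T\in[0,1]$ and an admissible $W$. Put $l=\lfloor NT\rfloor$, $V^l=W$ and $V^k=S^kV^{k+1}$. The $V^k$ are bounded, and $V^k-V^{k+1}=O(h)$ by Proposition 3(c). By the Arzelà–Ascoli theorem, a subsequence converges with all spatial derivatives, locally uniformly, to a bounded admissible solution of
$$V(t)=W+\int_t^TL_rV(r)\,dr.$$

Any such solution satisfies $V(t)-V(t')=O(|t-t'|)$. Hence
$$V(kh)=S^kV((k+1)h)+O(h^2),$$
with an admissible remainder. Now start the recursion from any admissible $V^l=W+O(h)$. The difference $V^k-V(kh)$ is a sum of one terminal error $O(h)$ and at most $N$ remainders $O(h^2)$, each acted on by a product of the $S^m$. Stability gives
$$V^k=V(kh)+O(h),\tag{2}$$
uniformly in $T$ and over bounded families of $W$. In particular, the solution is unique.

By Proposition 3(a), the vectors $(\Delta_iG^k)_i$ satisfy the recursion, so they equal $\bar V(kh)+O(h)$. Also, for $i\to j$,
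$$NS^k_{ij}G^{k+1}=NS^k_{ij}\Delta_jG^{k+1}=D_{ij}\bar V_j(kh)+O(h).$$
Applying (2) to the terminal data in Proposition 3(b) gives the stated limits and error. It remains to prove stability.

**Step 2: reduction to components.** The matrix $S^k$ is block triangular with respect to the strongly connected components of $\mathsf H$. Expand a product according to the times at which it passes between components. There are $p\le d-1$ passages, with at most $N^p$ choices of times. Each passage contributes a factor $O(h)$ and preserves admissibility. It therefore suffices to prove stability for each diagonal block. Under our hypotheses, a block is a single variable or a closed pair.

**Step 3: no mediator.** If $i$ has no parent, then $R_i\Phi_i=0$. For admissible $V$, coalitions without $i$ then have value zero. Thus $S_{ii}V_i$ is an average of functions $V_i\circ\Phi^{i,E}$ with $i\in E$.

If $i$ has no child, then $S_{ii}U=\Delta_i(U\circ\Phi)$. Since $S_{ii}R_i=0$,
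$$S^k_{ii}\cdots S_{ii}^{l-1}U=\Delta_i(U\circ\Phi^{l-1}\circ\dots\circ\Phi^k).$$

In both cases we need only bound compositions of at most $N$ maps $z\mapsto z+h\psi(z)$. Here the $\psi$ are uniformly Lipschitz, vanish at zero, and are bounded in $C^\infty$. At each step, the $n$th derivative of the composition is multiplied by $I+hD\psi$ and gains $h$ times a polynomial in lower derivatives. The discrete Gronwall inequality and induction on $n$ give the bounds.

**Step 4: single variables, $s<2$.** Call $\Psi$ a *hybrid map* if each coordinate $\Psi_m$ is $\Phi_m$ composed with some resets, possibly none. Let $I_iU$ be the antiderivative of $U$ in $z_i$ that vanishes at $z_i=0$. The following lemma is proved below.

**Lemma 10** *Let $1\le s<2$. Consider operators $\mathcal T+h\mathcal B$ such that:*

- *$\mathcal TU$ is an average of terms $(1+hc)\,U\circ\Psi$;*
- *$\mathcal BU$ is a sum of boundedly many terms $c\,(\mathcal DU)\circ\Psi$, where $\mathcal D$ is the identity, some $I_i$, or some $I_i\partial_m$.*

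*Here each $\Psi$ is a hybrid map, and $c$ ranges over a bounded family. Then products of at most $N$ such operators send each bounded family in $\mathcal G^s$ into one bounded family, independently of $N$.*

An admissible $V_i$ equals $I_iU$ with $U=\partial_iV_i$. The function $S_{ii}V_i$ is an average of $V_i\circ\Psi-V_i\circ\Psi'$, where $\Psi=\Phi^{i,E\cup\{i\}}$, $\Psi'=\Phi^{i,E}$, and $E$ is a set of children. The $z_i$-derivative of this difference is
$$(1+h\partial_if^k_i)\,U\circ\Psi+h\sum_{m\in E}\partial_if^k_m\,\big[(I_i\partial_mU)\circ\Psi-(I_i\partial_mU)\circ\Psi'\big].$$
Lemma 10 bounds the iterates of $U$, and hence those of $V_i$.

**Step 5: closed pairs, $s<2$.** Let the pair be $\{1,2\}$. Every admissible $(V_1,V_2)$ can be written as $(\Delta_1Z+W,\ \Delta_2Z)$, with
$$Z=V_2+R_2V_1,\qquad W=\Delta_1\Delta_2(V_1-V_2).$$
By Proposition 3(a), one step of the block recursion gives the components $\Delta_i(Z\circ\Phi)+S_{i1}W$. These have the form $(\Delta_1Z'+W',\ \Delta_2Z')$, with
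$$Z'=Z\circ\Phi+S_{21}W+R_2S_{11}W,\qquad W'=\Delta_1\Delta_2(S_{11}-S_{21})W.$$

Write $[p,q]$ for $W(p,q,\Phi_3,\dots,\Phi_d)$. Since the pair is closed, $\Phi_3,\dots,\Phi_d$ do not depend on $z_1$ or $z_2$. Expanding the two-player Shapley values gives
$$\partial_1\partial_2W'=\tfrac12\partial_1\partial_2\Big([\Phi_1,R_1\Phi_2]+[R_2\Phi_1,\Phi_2]-[R_1\Phi_1,\Phi_2]-[\Phi_1,R_2\Phi_2]\Big).$$
Up to $O(h)$, the four pairs of arguments are $(z_1,z_2)$, $(z_1,z_2)$, $(0,z_2)$ and $(z_1,0)$.

Put $U=\partial_1\partial_2W$, so that $W=I_1I_2U$. By the chain rule, $\partial_1\partial_2W'$ is an average of two terms $U\circ\Psi$, plus terms $hc\,(\partial^\alpha W)\circ\Psi$. Each $\partial^\alpha W$ that occurs is one of
$$U,\quad I_1U,\quad I_2U,\quad I_2\partial_1U,\quad I_1\partial_2U.$$
Lemma 10 therefore bounds the iterates of $W$.

It follows that $S_{21}W=O(h)$ and $R_2S_{11}W=R_2W+O(h)=O(h)$. Hence $Z'=Z\circ\Phi+O(h)$. Summing these increments and using Lemma 10 with $\mathcal B=0$ bounds the iterates of $Z$. $\square$

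### Details on Lemma 10

We use a scale of norms, in the manner of Ovsyannikov (1965), with an added exponential weight that records the gain from $I_i$.

Put $\Lambda=1+\max_m\sum_j\sup|\partial_jF_m|$. Fix $r_0\ge1$ and let $r_*=(r_0+1)e^\Lambda$. Constants $C$ may depend on $r_0$ and on the bounded families. For $a\in[0,r_*]^d$ and $0<\varepsilon\le1$, let $K_a=\{z:|z_m|\le a_m\text{ for all }m\}$ and
$$\|U\|_a=\sum_\alpha\frac{(\varepsilon a)^\alpha}{\alpha!\,(|\alpha|!)^{s-1}}\sup_{K_a}|\partial^\alpha U|.$$
Let $\|U\|'_a$ be the same sum without $\alpha=0$. Choose $\varepsilon$ so small that the given functions $U$ and $c$ have norms at most $C$, and that
$$\|f^k_m\|'_{r\mathbf 1}\le\varepsilon\Lambda r\quad\text{for }r\le r_*.\tag{3}$$
This is possible because the first-order terms in (3) contribute at most $\varepsilon(\Lambda-1)r$, and the others contribute $O(\varepsilon^2r^2)$.

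For $\lambda>0$, define
$$|U|_{r}=\sup_{a\in[0,r]^d}e^{-\lambda(a_1+\dots+a_d)}\|U\|_a .$$
We claim that, for $0<\delta\le1$ and as long as all radii are at most $r_*$,
$$\begin{aligned}|cU|_r&\le\|c\|_{r\mathbf 1}|U|_r,& |U\circ\Psi|_r&\le e^{C\lambda h}|U|_{r(1+\Lambda h)},\\ |\partial_mU|_r&\le C\delta^{-s}e^{d\lambda\delta}|U|_{r+\delta},\qquad& |I_iU|_r&\le\tfrac2\lambda|U|_r.\end{aligned}\tag{4}$$

*Products.* The first bound follows from Leibniz's rule.

*Compositions.* Positive integers $n_1,\dots,n_p$ satisfy $(n_1+\dots+n_p)!\ge p!\,n_1!\cdots n_p!$. Faà di Bruno's formula therefore gives $\|U\circ\Psi\|_a\le\|U\|_{a'}$ whenever $\Psi(K_a)\subseteq K_{a'}$ and $\|\Psi_m\|'_a\le\varepsilon a'_m$ for all $m$. By (3) and $f^k(0)=0$, a hybrid map meets these conditions with $a'=a+\Lambda hr\mathbf 1$.

*Derivatives.* Compare the term $\alpha$ of $\|\partial_mU\|_a$ with the term $\alpha+e_m$ of $\|U\|_{a+\delta\mathbf 1}$. With $\tilde a=a+\frac\delta2\mathbf 1$, the ratio of their weights is
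$$\frac1\varepsilon\cdot\frac{(|\alpha|+1)^{s-1}a^\alpha}{\tilde a^\alpha}\cdot\frac{(\alpha_m+1)\,\tilde a^\alpha}{(a+\delta\mathbf 1)^{\alpha+e_m}}.$$
The middle factor is at most $(|\alpha|+1)^{s-1}(1+\delta/(2r_*))^{-|\alpha|}\le C\delta^{1-s}$. The last is at most $2/\delta$, by the binomial theorem.

*Integrals.* We have $I_iU=z_i\int_0^1U(\dots,\theta z_i,\dots)\,d\theta$ and $\|z_i\|_a\le2a_i$. Hence
$$\|I_iU\|_a\le2\int_0^{a_i}\|U\|_{(a_1,\dots,y,\dots,a_d)}\,dy.$$
Since $\int_0^{a_i}e^{\lambda y}dy\le e^{\lambda a_i}/\lambda$, this proves (4).

Now expand a product of at most $N$ operators $\mathcal T+h\mathcal B$. For a term with $n\ge1$ factors $\mathcal B$, apply (4) with $\lambda=n$ and $\delta=1/n$, starting from radius $r_0$. The radius never exceeds $(r_0+1)(1+\Lambda h)^N\le r_*$.

The compositions and the factors $1+hc$ together cost at most $e^{Cn}$. Each $h\mathcal B$ costs a further $Chn^{s-1}$. Removing the exponential weight costs $e^{dr_0n}$. There are at most $N^n/n!$ such terms, and the term with $n=0$ is bounded by taking $\lambda=1$. The norm $\|\cdot\|_{r_0\mathbf 1}$ of the result is therefore at most
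$$C+\sum_{n\ge1}\frac{C^n\,n^{(s-1)n}}{n!},$$
which is finite because $s<2$. This is a uniform Gevrey bound on $[-r_0,r_0]^d$, and $r_0$ was arbitrary. $\square$

## Appendix C. Proof of Proposition 6

A graph with a mediator contains a chain on three variables or a cycle on two. For each, we give a system whose outcome is linear in a function $\varphi$.

We first take $\varphi(x)=e^{\kappa x}$, where $\kappa=\mathbf i\xi$ and $\xi>0$. Proposition 5 and (2) apply on the chosen subgraph to the real and imaginary parts. Write $\tau=1-t$ for the remaining time.

**The chain.** Consider $\pi_2^N(N)$ in Example 1. The terminal vector is $e_2g$. The recursion keeps $V_3=0$, and it keeps $V_1$ and $V_2$ equal to $e^{\kappa z_3}$ times functions of $(z_1,z_2)$. Equation (1) becomes
$$\partial_\tau V_2=z_1\Delta_2\partial_2V_2+\tfrac12\kappa z_2V_2,\qquad \partial_\tau V_1=\tfrac12z_1\partial_2V_1+\kappa z_2V_1+\tfrac12z_1(1+R_1)\partial_2V_2.$$
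In particular, $V_2(0,z,0)=ze^{\kappa\tau z/2}$. Put $W(\tau,z)=V_2(1,z,0)$ and $v(\tau,z)=V_1(1,z,0)$. For a continuous function $a$, these satisfy
$$\begin{aligned}W_\tau&=\alpha W_z+\tfrac12\kappa zW-a(\tau),\qquad&&W(0,z)=z,\quad W(\tau,0)=0,\\ v_\tau&=\nu v_z+\kappa zv+\tfrac12W_z+\rho,&&v(0,z)=0,\end{aligned}\tag{5}$$
where $(\alpha,\nu)=(1,\frac12)$ and $\rho=\frac12\partial_z(ze^{\kappa\tau z/2})$. The limiting flow is $v(1,0)$.

**The pair.** Choose the function $\chi$ of §6 in $\mathcal G^{3/2}$. Take $F=(\chi(x_2),x_1)$, $g=x_1\chi(x_2)\varphi(x_2)$, background $0$ and foreground $(0,3)$. Consider $\pi_1^N(N)$.

Restrict attention to $0\le z_1\le1+t$, a condition preserved by every hybrid step. The condition $z_2\le2t$ is also preserved, and it holds after any reset of $z_2$. Backward induction shows that $V=0$ where $z_2\le2t$, and that $V=e^{\kappa z_2}(u,v)$ where $z_2\ge3$. Here $u$ and $v$ depend only on time and on $z=z_1$. In the latter region, (1) reads
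$$u_\tau=u_z-u_z(\tau,0)+\tfrac12\kappa z\,(u+v+v(\tau,0)),\qquad v_\tau=v_z+\kappa zv+\tfrac12(u-v)_z.$$
Thus $W=u-v+v(\tau,0)$ and $v$ satisfy (5) for $0\le z\le2-\tau$, with $(\alpha,\nu)=(\frac12,1)$ and $\rho=0$. The limiting flow is $e^{3\kappa}v(1,0)$.

**Solving (5).** Put $\Theta(q,z)=\exp(\kappa(qz/2+\alpha q^2/4))$ and $K(q)=\Theta(q,0)$. Integration along characteristics gives
$$W(\tau,z)=(z+\alpha\tau)\Theta(\tau,z)-\int_0^\tau a(\tau-q)\Theta(q,z)\,dq,$$
$$v(\tau,0)=\int_0^\tau e^{\kappa\nu r^2/2}\big(\tfrac12W_z+\rho\big)(\tau-r,\nu r)\,dr.$$
Writing $*$ for convolution on $[0,\infty)$, we obtain
$$a*K=\alpha\tau K,\qquad v(\tau,0)=P(\tau)-(a*M)(\tau).\tag{6}$$
Here $P$ collects the terms not involving $a$, and
$$M(\tau)=\int_0^\tau\frac{\kappa q}4\exp\Big(\kappa\Big(\frac{\nu r^2}2+\frac{\nu qr}2+\frac{\alpha q^2}4\Big)\Big)\,dq,\qquad r=\tau-q.$$
Since $\kappa$ is imaginary, $P$ and $M$ grow at most polynomially in $\tau$.

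Differentiating the first equation of (6) gives a Volterra equation of the second kind, which determines $a$ uniquely on $[0,\infty)$. From now on, $K,M,P,a$ refer to $\kappa=\mathbf i$, and $\Pi=P-a*M$. Rescaling $\tau,z,q,r$ by $\sqrt\xi$ shows that the limiting flow at frequency $\xi$ has modulus
$$\xi^{-1/2}\,|\Pi(\sqrt\xi)|.\tag{7}$$

**The contradiction.** Suppose that RSV explodes for no bounded $\varphi\in\mathcal G^2$. For $B>0$, consider the Banach space with norm
$$\sup_{n,x}\frac{|\varphi^{(n)}(x)|}{B^n(n!)^2}.$$
The flows are continuous linear functionals on this space. By the uniform boundedness principle, their norms are bounded in $N$. The functions $\cos\xi x$ and $\sin\xi x$ have norm at most $\exp(2\sqrt{\xi/B})$, so (7) gives $|\Pi(\tau)|\le C_B\,\tau e^{2\tau/\sqrt B}$.

Since $B$ is arbitrary, the Laplace transform $\hat\Pi(\lambda)$ converges absolutely for $\operatorname{Re}\lambda>0$. By (6), $K*(\Pi-P)=-M*(\alpha\tau K)$. Also $\alpha\tau K=2K'/\kappa$. Therefore
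$$\hat K\,(\hat\Pi-\hat P)=\frac2\kappa\,\hat M\,(1-\lambda\hat K)\qquad\text{for }\operatorname{Re}\lambda>0.$$
Every zero of $\hat K$ in this half-plane is then a zero of $\hat M$, contrary to Lemma 11. $\square$

### Details on Lemma 11

**Lemma 11** *For both the chain and the pair, some $\lambda$ with $\operatorname{Re}\lambda>0$ satisfies $\hat K(\lambda)=0$ and $\hat M(\lambda)\ne0$.*

**Proof** We use a known fact: $\operatorname{erfc}$ has zeros $w_n$ with $\pi/2<\arg w_n<3\pi/4$, $|w_n|\to\infty$ and $\arg w_n\to3\pi/4$ (Fettis et al., 1973; DLMF, §7.13(ii)). Define
$$\mathcal K(w)=\int_0^\infty e^{-2wq-q^2}dq=\tfrac{\sqrt\pi}2e^{w^2}\operatorname{erfc}w.$$
Rescaling and analytic continuation in the coefficient of $q^2$ show that $\hat K(\lambda)$ is a nonzero constant times $\mathcal K(\lambda e^{\mathbf i\pi/4}/\sqrt\alpha)$. So $\hat K$ vanishes at $\lambda_n=\sqrt\alpha\,e^{-\mathbf i\pi/4}w_n$, and $\operatorname{Re}\lambda_n>0$.

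*The pair.* The exponential in $M$ equals $K(q+2r)$. Substituting $p=q+2r$ gives
$$\hat M(\lambda)=\frac\kappa8\int_0^\infty K(p)e^{-\lambda p/2}\int_0^pqe^{-\lambda q/2}dq\,dp=\frac{\kappa\,[\hat K(\lambda/2)-\hat K(\lambda)]}{2\lambda^2}-\hat K(\lambda)+\frac1\lambda.$$
Fresnel integrals over intervals are uniformly bounded, so integration by parts shows that $\hat K$ is bounded on $\operatorname{Re}\lambda>0$. Hence $\lambda_n\hat M(\lambda_n)\to1$.

*The chain.* Let $J(\tau)=\int_0^\tau e^{\kappa(q^2+qr+r^2)/4}dq$ with $r=\tau-q$. Symmetry in $q$ and $r$ gives $M=\kappa\tau J/8$. Differentiating
$$J=2e^{3\kappa\tau^2/16}\int_0^{\tau/2}e^{\kappa y^2/4}dy$$
gives $J'=3M+K$. Hence $3\hat M(\lambda_n)=\lambda_n\hat J(\lambda_n)$. As before, $\hat J(\lambda_n)$ is a nonzero constant times $\mathcal J(w_n)$, where
$$\mathcal J(w)=\int_0^\infty\!\!\int_0^\infty e^{-2w(q+r)-(q^2+qr+r^2)}dq\,dr .$$

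Applying $\partial_q+\partial_r$ to the integrand and integrating yields $\mathcal J'=\frac83w\mathcal J-\frac43\mathcal K$. Together with $\mathcal K(w)+\mathcal K(-w)=\sqrt\pi e^{w^2}$, this is a linear differential equation for $\mathcal J(w)-\mathcal J(-w)$, with solution
$$\mathcal J(w)-\mathcal J(-w)=\frac{2\pi}{\sqrt3}\,e^{4w^2/3}\big(1-\operatorname{erfc}(-w/\sqrt3)\big).\tag{8}$$

Since $\mathcal K(w_n)=0$ and $\arg(-w_n)\to-\pi/4$, we have $\sqrt\pi e^{w_n^2}=\mathcal K(-w_n)\sim-1/(2w_n)$. It follows that
$$\operatorname{erfc}(-w_n/\sqrt3)=\tfrac2{\sqrt\pi}e^{-w_n^2/3}\mathcal K(-w_n/\sqrt3)=O(|w_n|^{-2/3}).$$
At $w_n$, the right side of (8) therefore has modulus of exact order $|w_n|^{-4/3}$. But $|\mathcal J(-w_n)|\le(2\operatorname{Re}w_n)^{-2}=O(|w_n|^{-2})$. So $\mathcal J(w_n)\ne0$ for large $n$. $\square$

## Appendix D. Proof of Proposition 7

**Step 1: intact terms.** Consider a graph with $m$ variables. By Proposition 3(b), $\pi_j^N(k)$ is a signed sum of counterfactual outcomes. Each Shapley value has total absolute weight 2, so this sum has total absolute weight at most $(2m)^{N+2}$. Call a term *intact* if all its inactive edges are cross edges. Let $n_j$ count its inactive cross edges into variable $j$.

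For $\zeta\in\mathbb R^m$, let $A(\zeta)_{ij}$ be the Shapley value of $j$ in the following game on $i$ and its children:
$$E\mapsto\mathbb I\{i\in E\}\exp\Big(-\mathbf i\sum_{c:\,i\to c,\ c\notin E}\zeta_c\Big).$$
All other entries of $A(\zeta)$ are zero. Suppose each intact term is given the value $e^{-\mathbf i\zeta\cdot n}$, and every other term the value zero. These values factor over the games along a path, and the source game is a unanimity game. The signed sum then equals
$$\tfrac1m\mathbf 1^{\top}A(\zeta)^ke_j.\tag{9}$$

The rows of $A(\zeta)$ sum to 1, and $A(\zeta)=I+\frac{\mathbf i}2Q(\zeta)+O(|\zeta|^2)$. Here $Q(\zeta)$ has entry $\zeta_j$ at $(i,j)$ for $i\to j$, no other off-diagonal entries, and zero row sums.

**Step 2: a growing mode.** The graph $\mathsf H$ contains one of the two subgraphs below, and we work on that subgraph. We find $\xi$ such that $Q=Q(\xi)$ has simple eigenvalues and $\mathbf 1^\top$ has a nonzero component along a left eigenvector with nonreal eigenvalue.

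*A pair with an exit:* $1\rightleftarrows2$ and $1\to3$. For $\xi=(1,-1,2)$, the eigenvalues are $0$ and $-1\pm\mathbf i$, and $\mathbf 1^\top Q=(0,-2,2)\ne0$.

*A cycle $1\to2\to\dots\to m\to1$ with $m\ge3$.* Take $\xi=\mathbf 1+\epsilon e_2$ with $\epsilon>0$ small. At $\epsilon=0$, the eigenvalues are $\omega-1$ with $\omega^m=1$. They therefore remain simple, and at most one besides $0$ is real. If $\mathbf 1^\top$ had components only for real eigenvalues, then $\mathbf 1^\top Q=\epsilon(e_2-e_1)^\top$ would be a left eigenvector. It is not, since $(e_2-e_1)^\top Q$ has third coordinate 1.

As $Q$ and $\mathbf 1$ are real, we may take the eigenvalue $\mu$ with $\operatorname{Im}\mu<0$. Fix $\zeta=\theta\xi$ with $\theta>0$ small. Then $A(\zeta)$ has a simple eigenvalue $1+\mathbf i\theta\mu/2+o(\theta)$ of modulus greater than 1. By continuity of the eigenprojection, $\mathbf 1^\top$ still has a component along it. Hence
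$$\liminf_{N\to\infty}\tfrac1N\log\max_j|\mathbf 1^\top A(\zeta)^Ne_j|>0.\tag{10}$$

**Step 3: a linear system.** Each variable $j$ of the subgraph has one parent $p(j)$. Fix any $0<\eta_0\le1/4$. For $0<\eta\le\eta_0$, take $F_j=\eta x_{p(j)}$, background $0$ and foreground $\mathbf 1$. With $\gamma=4\log(2m)$, use the test outcomes
$$g_N(x)=\exp\Big(N\Big[\frac{\mathbf i\,\zeta\cdot(x-\mathbf 1)}\eta-\gamma\sum_j(x_j-1)^2\Big]\Big).$$

In a term that is not intact, some argument of $g_N$ lies in $[0,\eta e^\eta]\subset[0,\frac12]$. Such terms contribute at most $(2m)^{N+2}e^{-\gamma N/4}=4m^2$ to $\pi_j^N(N)$.

In an intact term, write the state as $\mathbf 1+\eta y$. Then $y$ starts at zero, and $y_j$ gains $h(1+\eta y_{p(j)})$ at each step whose cross edge into $j$ is active. Thus the final $y$ is a polynomial in $\eta$, bounded uniformly for complex $|\eta|\le1$. The term has value
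$$\exp\Big(N\Big[\mathbf i\zeta\cdot y-\gamma\eta^2\sum_jy_j^2\Big]\Big).$$
The intact part $H_{N,j}(\eta)$ of $\pi^N_j(N)$ therefore extends to an entire function of $\eta$. The functions
$$u_N(\eta)=\tfrac1N\log\max_j|H_{N,j}(\eta)|$$
are subharmonic and bounded above by a constant $C>0$ on the unit disk. At $\eta=0$ we have $y_j=1-hn_j$, so (9) and (10) give $\liminf u_N(0)>0$.

**Step 4: choosing $\eta$.** Suppose $\limsup u_N(\eta)\le0$ for every $\eta\in(0,\eta_0]$. Remove the slit $[\epsilon,\eta_0)$ from the disk $|\eta|<\eta_0$, and let $\omega$ be the harmonic measure of this domain seen from $0$. Subharmonicity gives $u_N(0)\le\int u_N\,d\omega$, and the circle has measure $\frac4\pi\arctan\sqrt{\epsilon/\eta_0}$ (Ransford, 1995, Chapter 4). Fatou's lemma, applied to $C-u_N$, yields
$$\limsup u_N(0)\le\tfrac{4C}\pi\arctan\sqrt{\epsilon/\eta_0}.$$
Letting $\epsilon\to0$ contradicts Step 3. We may therefore fix $\eta\in(0,\eta_0]$ with $c:=\limsup u_N(\eta)>0$.

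**Step 5: a single outcome.** Consider the Banach space of bounded holomorphic functions on $\{|\operatorname{Im}x|<\varrho\}$ that are real on $\mathbb R^m$. The real and imaginary parts of $g_N$ extend to members of this space, with norm at most $\exp(N(|\zeta|\varrho/\eta+\gamma\varrho^2))$. For small $\varrho$, this is at most $e^{cN/2}$. The linear functionals $g\mapsto e^{-cN/4}\pi_j^N(N)$ thus have unbounded norms. By the uniform boundedness principle, they are unbounded at a single $g$. $\square$

## Appendix E. Proof of Theorem 8

In a term that is not intact, some variable is reset to zero and then grows at speed at most 2. The outcome of that term is zero. In an intact term, all variables stay at least 3, and their final sum is $20-h\sum_jn_j$.

Replace $\ell(\beta u)$ for the moment by $e^{\mathbf i\xi u}$, with $\xi>0$. Put $\theta=h\xi/2$, and let $\mathsf P$ be the adjacency matrix of the graph. Each variable has one child, so (9) gives
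$$\pi_j^N(k)=\tfrac15e^{\mathbf i\xi/2}\,\mathbf 1^\top A^ke_j,\qquad \pi^N_{ij}(k)=\pi_i^N(k)A_{ij},\qquad A=e^{-\mathbf i\theta}(\cos\theta\,I+\mathbf i\sin\theta\,\mathsf P).\tag{11}$$

The two links have the classical representations
$$\ell(\beta u)=\frac12+\int_0^\infty w(\xi)\sin(\xi u)\,d\xi,\qquad w_{\rm probit}(\xi)=\frac{e^{-\xi^2/(2\beta^2)}}{\pi\xi},\qquad w_{\rm logit}(\xi)=\frac1{\beta\sinh(\pi\xi/\beta)}.$$
The constant contributes $1/10$ to each node and nothing to the cross edges. The rest of each flow is the integral against $w$ of the imaginary part of (11).

**Convergence.** For fixed $\xi$, the node flows and rates in (11) converge uniformly in time. In the maximum row sum norm, $\|A\|\le e^\theta$ and $\|A-I\|\le h\xi$. The imaginary parts of the node flows and rates are therefore at most $C\xi e^{\xi/2}$ in absolute value. This bound is integrable against $w_{\rm probit}$ for all $\beta$, and against $w_{\rm logit}$ for $\beta<2\pi$. Dominated convergence proves both positive claims.

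**Explosion.** The four loop variables contribute equally to coordinates 1 and 3 of $\mathbf 1^\top\mathsf P^n$. For $n\ge1$, the $n$th successor of variable 5 is the loop variable congruent to $n$ modulo 4. Hence, for all $n\ge0$,
$$\mathbf 1^\top\mathsf P^n(e_1-e_3)=\frac{\mathbf i^n-(-\mathbf i)^n}{2\mathbf i}.$$
Expanding (11) by the binomial theorem gives
$$\pi_1^N(N)-\pi_3^N(N)=\frac1{10}\int_0^\infty p_N\Big(\frac\xi{2N}\Big)w(\xi)\,d\xi,$$
where $p_N(\theta)=(\cos\theta+\sin\theta)^N-(\cos\theta-\sin\theta)^N$.

Let $N$ be even and $w=w_{\rm logit}$. Then $p_N\ge0$ on $[0,\pi/2]$, and $p_N(\theta+\pi/2)=-p_N(\theta)$. Also $w(\xi+\pi N)\le e^{-\pi^2N/\beta}w(\xi)$. Splitting the integral at the multiples of $\pi N$ gives an alternating series with decreasing terms, so
$$\pi_1^N(N)-\pi_3^N(N)\ge\frac{1-e^{-\pi^2N/\beta}}{10}\int_0^{\pi N}p_N\Big(\frac\xi{2N}\Big)w(\xi)\,d\xi.\tag{12}$$
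The integrand is nonnegative and tends to $2\sinh(\xi/2)/(\beta\sinh(\pi\xi/\beta))$. For $\beta\ge2\pi$, this limit is not integrable, and Fatou's lemma proves explosion.

Finally, $w(\xi)\ge\frac2\beta e^{-\pi\xi/\beta}$, so the integral in (12) is at least
$$\frac{4N}\beta\int_0^{\pi/2}p_N(\theta)\,e^{-2\pi N\theta/\beta}\,d\theta .$$
On this interval, $p_N(\theta)\ge(\cos\theta+\sin\theta)^N-1$. If $\beta>2\pi$, the function $(\cos\theta+\sin\theta)e^{-2\pi\theta/\beta}$ has positive derivative at zero, so it exceeds 1 on an interval. This gives exponential growth. For $\beta=20$, it exceeds $e^{0.146}$ on $[0.43,0.53]$, which yields the numerical bound in §6. $\square$

## References

O. O. Aalen, K. Røysland, J. M. Gran, R. Kouyos, and T. Lange. Can we believe the DAGs? *Statistical Methods in Medical Research*, 25:2294–2314, 2016.

R. J. Aumann and L. S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

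M. Buleshnyi, J. R. Loftus, and S. Hansen. PE-SHAP: Causally interpretable path-wise Shapley explanations. arXiv:2612.00527, 2026.

P. R. Deboeck and K. J. Preacher. No need to be discrete: A method for continuous time mediation analysis. *Structural Equation Modeling*, 23:61–75, 2016.

H. Dietert and D. Gérard-Varet. Well-posedness of the Prandtl equations without any structural assumption. *Annals of PDE*, 5, 2019.

DLMF. *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov.

H. E. Fettis, J. C. Caslin, and K. R. Cramer. Complex zeros of the error function and of the complementary error function. *Mathematics of Computation*, 27:401–407, 1973.

D. Gérard-Varet and E. Dormy. On the ill-posedness of the Prandtl equation. *Journal of the American Mathematical Society*, 23:591–609, 2010.

N. R. Hansen and A. Sokol. Causal interpretation of stochastic differential equations. *Electronic Journal of Probability*, 19, 2014.

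Y. Kannai. Values of games with a continuum of players. *Israel Journal of Mathematics*, 4:54–58, 1966.

R. M. Kuiper and O. Ryan. Drawing conclusions from cross-lagged relationships: Re-considering the role of the time-interval. *Structural Equation Modeling*, 25:809–823, 2018.

P. D. Lax. Asymptotic solutions of oscillatory initial value problems. *Duke Mathematical Journal*, 24:627–646, 1957.

P. D. Lax and R. D. Richtmyer. Survey of the stability of linear finite difference equations. *Communications on Pure and Applied Mathematics*, 9:267–293, 1956.

G. G. Lorentz. *Bernstein Polynomials*. University of Toronto Press, 1953.

L. V. Ovsyannikov. A singular operator in a scale of Banach spaces. *Soviet Mathematics Doklady*, 6, 1965.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

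O. Ryan and E. L. Hamaker. Time to intervene: A continuous-time approach to network analysis and centrality. *Psychometrika*, 87:214–252, 2022.

R. Singal and G. Michailidis. Axiomatic effect propagation in structural causal models. *Journal of Machine Learning Research*, 25:1–71, 2024.

R. Singal, G. Michailidis, and H. Ng. Flow-based attribution in graphical models: A recursive Shapley approach. In *ICML*, pages 9733–9743, 2021.

J. Stiller, S. M. A. R. Thies, F. Czaja, and E. Hüllermeier. OperatorSHAP: Fast and accurate Shapley value estimation for neural operators. arXiv:2606.28065, 2026.

Q. Sun, J. Liu, X. Mao, H. Xia, J. Liu, K. Ren, and H. Hu. Feature attribution in directed acyclic graphs using edge intervention. arXiv:2606.15273, 2026.

J. Wang, J. Wiens, and S. Lundberg. Shapley Flow: A graph-based approach to interpreting model predictions. In *AISTATS*, pages 721–729, 2021.
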